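# The shapes of weighted-mean regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which convex bodies are weighted-mean regions of some distribution with finite first moment, when a weight-generating function $r$ other than the identity is given. Every planar convex body is such a region if and only if $r$ is affine on $[0,3/4]$ or on $[1/4,1]$. In dimension $d\ge3$ the attainable bodies are nowhere dense for each $r$, and they form a meagre set even if $r$ may vary. For simplicial polytopes (all if $d\ge4$, generic ones if $d=3$) we determine exactly which functions $r$ produce them.

*Keywords:* Central regions, Zonoid regions, Metronoids, Minkowski summands, Simplicial polytopes

## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$ with distribution $\mu$ and finite first moment. Let $\mathcal F_{wg}$ be the class of increasing, convex, continuous functions $r$ on $[0,1]$ that have a bounded derivative and satisfy $r(0)=0$, $r(1)=1$. Dyckerhoff and Mosler (2012) define the *weighted-mean (WM) region* $\mathrm D_r(X)$ by the support function

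$$h_{\mathrm D_r(X)}(p)=\int_0^1 Q_{p'X}(t)\,dr(t),\qquad p\in\mathbb R^d,$$

where $Q_{p'X}$ is the quantile function of $p'X$. The choice $r(t)=(t-1+\alpha)_+/\alpha$ yields the zonoid region $\mathrm{ZD}_\alpha(X)$ of Koshevoy and Mosler (1997). The choice $r(t)=t^{1/\alpha}$ yields the continuous expected convex hull (CECH\*) regions; see also Cascos (2007). The identity yields only $\{E[X]\}$ and is excluded throughout.

WM regions are used to display the shape of a distribution. It is therefore natural to ask how far the weights restrict the shapes that can appear. Call a set an *$r$-region* if it equals $\mathrm D_r(X)$ for some $X$. By a *convex body* we mean a convex compact with interior points. For which $r$ is every convex body an $r$-region?

The closest earlier work concerns zonoid regions. Huang and Slomka (2019) study the *metronoid* of a measure. For a finite measure of mass $1/\alpha>1$ with finite first moment, this is the zonoid $\alpha$-region of the normalized measure (Molchanov and Turin, 2021, Proposition 5.2). Huang and Slomka observe that every polytope is a metronoid, and they call it plausible that the metronoids of finite measures comprise all convex bodies. We know of no proof or counterexample, nor of any work on the question for a prescribed weight-generating function.

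We show that every planar convex body is an $r$-region exactly if $r$ is affine on $[0,3/4]$ or on $[1/4,1]$ (Theorem 2). The form of $r$ on the remaining quarter is irrelevant. For $d\ge3$, most convex bodies in the sense of Baire category are not WM regions for any $r$ (Theorem 3). Thus the suggestion of Huang and Slomka holds in the plane, where mass $4$ always suffices, and fails in every higher dimension. Both negative results rest on a rigidity property of simplicial polytopes (Theorem 1). For notions from convex geometry we refer to Schneider (2014).

## 2. Zonoid levels of a weighted-mean region

This section collects known facts in the form needed later. Every $r\in\mathcal F_{wg}$ can be written as

$$r(t)=ct+\int_{(0,1)}(t-1+\alpha)_+\,\nu(d\alpha)$$

with $c\ge0$ and a finite measure $\nu\neq0$. Let $\|\nu\|$ be the mass of $\nu$. We call the support $\Lambda$ of $\nu$ in $(0,1)$ the set of *levels* of $r$. Then $r$ is affine on $[s,t]$ iff $\Lambda$ misses $(1-t,1-s)$.

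Put $G_\alpha(X)=\alpha(\mathrm{ZD}_\alpha(X)-E[X])$ and denote its support function by $g_\alpha$. Fubini's theorem gives the spectral representation

$$h_{\mathrm D_r(X)}(p)=p'E[X]+\int g_\alpha(p)\,\nu(d\alpha);\tag{1}$$

see Kusuoka (2001) and Molchanov and Turin (2021). The function $\alpha\mapsto g_\alpha(p)=\int_{1-\alpha}^1Q_{p'X}(t)\,dt-\alpha p'E[X]$ is concave and vanishes at $0$ and $1$. Its maximum is $m(p)=E[(p'X-p'E[X])_+]$. Hence

$$\min\{\alpha,1-\alpha\}\,m(p)\le g_\alpha(p)\le m(p).\tag{2}$$

Moreover,

$$G_{1-\alpha}(X)=-G_\alpha(X)=G_\alpha(-X);\tag{3}$$

compare Huang et al. (2019, Proposition 2.2). Consequently, *the class of $r$-regions does not change if $\nu$ is multiplied by a positive constant or reflected by $\alpha\mapsto1-\alpha$.* It is also invariant under affine maps.

A convex compact $L$ is a *summand* of $K$ if $K=L\oplus M$ for a convex compact $M$. The set $K$ is *indecomposable* if all its summands have the form $\lambda K+b$ with $\lambda\ge0$. For $\lambda>0$ we call $\lambda K+b$ a *positive homothet* of $K$. We write $F(K,p)$ for the face of $K$ with outer normal $p$.

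**Proposition 1** (Levels). *Let $K=\mathrm D_r(X)$ be a convex body and $\alpha\in\Lambda$.*

*(i) If $h_K$ is linear on a convex cone, so is $h_{\mathrm{ZD}_\alpha(X)}$.*

*(ii) If $K$ is indecomposable, then $\mathrm{ZD}_\alpha(X)$ is a positive homothet of $K$.*

*(iii) For all $p\neq0$ and $u$, $\;h_{F(K,p)}(u)=u'E[X]+\int h_{F(G_\gamma(X),p)}(u)\,\nu(d\gamma)$.*

**Proof:** For every neighbourhood $I$ of $\alpha$, the function $\int_Ig_\gamma\,\nu(d\gamma)$ is by (1) the support function of a summand of $K$. Divided by $\nu(I)$, it tends to $g_\alpha$ as $I$ shrinks. Two convex functions whose sum is linear on a cone are both linear there, which gives (i). Statement (ii) follows as well, since $G_\alpha(X)$ is not a singleton by (2). For (iii) take directional derivatives at $p$ in (1), using dominated convergence. □

Now fix $\alpha\in(0,1)$ and let $h$ be the support function of $\mathrm{ZD}_\alpha(X)$. This region consists of the points $y=\alpha^{-1}\int xf\,d\mu$ with $0\le f\le1$ and $\int f\,d\mu=\alpha$ (Koshevoy and Mosler, 1997). We call $f$ a *selector* of $y$.

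A number $q$ is a *threshold* for $p$ if $\mu\{p'x>q\}\le\alpha\le\mu\{p'x\ge q\}$. The largest threshold is denoted by $q(p)$. For any threshold, $h(p)=q+\alpha^{-1}E[(p'X-q)_+]$, and therefore

$$\alpha\big(h(p)-p'y\big)=\int\big[(p'x-q)_+(1-f)+(q-p'x)_+f\big]\,d\mu.\tag{4}$$

This is the Neyman–Pearson argument; compare Huang and Slomka (2019, Proposition 2.1). Below, statements about selectors hold $\mu$-almost everywhere.

**Proposition 2** (Faces). *Let $q$ be a threshold for $p\ne0$.*

*(i) A point with selector $f$ lies in $F(\mathrm{ZD}_\alpha(X),p)$ iff $f=1$ on $\{p'x>q\}$ and $f=0$ on $\{p'x<q\}$.*

*(ii) If this face is not a singleton, it is a positive homothet of a zonoid region, at a level in $(0,1)$, of the conditional distribution on $\{p'x=q\}$.*

*(iii) If the faces with normals $p$ and $u$ meet, then $\mu\{p'x>q(p),\ u'x<q(u)\}=0$.*

**Proof:** Statement (i) is read off from (4). It leaves $f$ free on the hyperplane, subject only to a prescribed integral, which gives (ii). For (iii) apply (i) twice to a selector of a common point. □

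## 3. Simplicial weighted-mean regions

**Definition 1.** *Let $\mathcal P_2$ be the class of triangles. Let $\mathcal P_3$ be the class of simplicial 3-polytopes in which no two disjoint, nonempty vertex sets of equal size have the same sum. For $d\ge4$ let $\mathcal P_d$ be the class of all simplicial $d$-polytopes.*

The condition for $d=3$ holds for generic vertices. A polytope whose two-dimensional faces are all triangles is indecomposable (Shephard, 1963), so the members of $\mathcal P_d$ are indecomposable.

The next proposition says that they are zonoid regions only for a trivial reason. The two types of facets in its proof are familiar from $k$-set polytopes of finite point sets (Andrzejak and Welzl, 2003).

**Proposition 3** (Rigidity). *Let $\mathrm{ZD}_\alpha(X)=P\in\mathcal P_d$. Then, for $\beta=\alpha$ or for $\beta=1-\alpha$, the polytope $\mathrm{ZD}_\beta(X)$ carries $\mu$, and each of its vertices has probability at least $\beta$.*

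**Proof:** Fix a selector $f_v$ for each vertex $v$ of $P$.

*Step 1: simplices of any dimension $d\ge2$.* Let $u_v$ be an outer normal of the facet opposite to $v$, scaled so that $\sum_vu_v=0$. The affine functions $\xi_v(x)=u_v'x-q(u_v)$ have a constant sum $\sigma$. Any two facets meet. By Proposition 2(iii), for almost every $x$ the numbers $\xi_v(x)$ are therefore all $\le0$ or all $\ge0$. If $\sigma=0$, they all vanish and $X$ is constant, which is impossible.

Let $x_v$ be the point at which all $\xi_w$ with $w\ne v$ vanish. If $\sigma<0$, then $\mu$ is carried by the simplex $\{\xi_w\le0\text{ for all }w\}$, whose vertices are the $x_v$. Since $v$ lies in all facets with normals $u_w$, $w\neq v$, Proposition 2(i) gives

$$f_v\mu=\alpha\,\delta_{x_v}\quad\text{for all }v.$$

If $\sigma>0$, then $\mu$ is carried by $\{\xi_w\ge0\text{ for all }w\}$, and in the same way

$$(1-f_v)\mu=(1-\alpha)\,\delta_{x_v}\quad\text{for all }v.$$

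This proves the assertion for simplices, in particular for $d=2$.

*Step 2: all facets have the same type.* Let $d\ge3$. For a facet $F$ with outer normal $u_F$ put $H_F=\{u_F'x=q(u_F)\}$, and let $H_F^+$ and $H_F^-$ be the open halfspaces above and below it. By Proposition 2(ii), Step 1 applies within $H_F$. It yields $\lambda_F>0$ and affinely independent points $x_{F,v}\in H_F$, indexed by the vertices $v$ of $F$, such that one of the following holds for all these $v$:

$$f_v\mu=\mu|_{H_F^+}+\lambda_F\delta_{x_{F,v}},\tag{5}$$

$$(1-f_v)\mu=\mu|_{H_F^-}+\lambda_F\delta_{x_{F,v}}.\tag{6}$$

Call $F$ *positive* in the first case and *negative* in the second. For an edge $vw$ of $F$ we obtain

$$(f_w-f_v)\mu=\lambda_F\,(\delta_{b(v,w)}-\delta_{a(v,w)}),\tag{7}$$

where $a(v,w)=x_{F,v}$, $b(v,w)=x_{F,w}$ if $F$ is positive, and $a(v,w)=x_{F,w}$, $b(v,w)=x_{F,v}$ if $F$ is negative. The left side of (7) does not depend on $F$. So $a(v,w)$ and $b(v,w)$ depend only on the oriented edge. As adjacent facets share an edge, all $\lambda_F$ have a common value $\lambda$.

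Suppose that a positive facet is adjacent to a negative one. If $d\ge4$, they share three vertices $v,w,u$. The positive facet gives $a(v,w)=a(v,u)$ and the negative one gives $a(v,w)\ne a(v,u)$, a contradiction.

If $d=3$, take a common vertex $v$. List in cyclic order the edges $vw_1,\dots,vw_{2l}$ at which the type changes as one goes round $v$. Along a run of positive facets $a(v,\cdot)$ is constant, and along a run of negative facets $b(v,\cdot)$ is constant. Hence the alternating sums of the $a(v,w_i)$ and of the $b(v,w_i)$ both vanish. By (7), $\alpha(w_i-v)=\lambda\,(b(v,w_i)-a(v,w_i))$. Therefore $\sum_i(-1)^iw_i=0$, contrary to the definition of $\mathcal P_3$.

*Step 3: conclusion.* Let all facets be positive. If $F$ and $G$ share the edge $vw$, then $x_{F,v}=a(v,w)=x_{G,v}$. By (5), the measure $\rho=\mu|_{H_F^+}$ is thus the same for all $F$. Integrating $x$ in (5) shows that $x_{F,v}$ is the vertex corresponding to $v$ in

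$$P^*=\lambda^{-1}\Big(\alpha P-\int x\,d\rho\Big).$$

So the $H_F^+$ are the open halfspaces beyond the facets of $P^*$. These have no common point, whence $\rho=0$. It follows that $\lambda=\alpha$, that $P^*=P$ carries $\mu$, and that $\mu(\{v\})\ge\alpha$ for each vertex.

If all facets are negative, use (6) and apply the same argument to $\mathrm{ZD}_{1-\alpha}(X)$, whose vertices have the selectors $1-f_v$. □

**Theorem 1** (Simplicial polytopes). *Let $P\in\mathcal P_d$ have $N$ vertices. If $P$ is not centrally symmetric, it is an $r$-region iff $r$ is affine on $[0,1-1/N]$ or on $[1/N,1]$. If $P$ is centrally symmetric, it is an $r$-region iff $r$ is affine on $[1/N,1-1/N]$.*

**Proof:** Let $P=\mathrm D_r(X)$ and $\alpha\in\Lambda$. By Proposition 1(ii), $\mathrm{ZD}_\alpha(X)$ is a positive homothet of $P$. Proposition 3 and (3) leave two cases. Either $\alpha\le1/N$ and the convex hull of the support of $\mu$ is a positive homothet of $P$, or $\alpha\ge1-1/N$ and this convex hull is a positive homothet of $-P$. Both cases can occur for the same $X$ only if $P$ is centrally symmetric. This proves necessity.

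Conversely, let $X$ be uniform on the vertices of $P$. Then $G_\alpha(X)$ is a positive homothet of $P$ for $\alpha\le1/N$, and of $-P$ for $\alpha\ge1-1/N$. Under the stated conditions, (1) shows that $\mathrm D_r(X)$ or $\mathrm D_r(-X)$ is a positive homothet of $P$. □

In particular, no member of $\mathcal P_d$ is a CECH\* region. The restriction for $d=3$ cannot simply be dropped: if $X$ is uniform on the vertices of a tetrahedron, then $\mathrm{ZD}_{1/2}(X)$ is an octahedron.

## 4. Weighted-mean regions in the plane

We first construct a distribution that has a prescribed region. It consists of two atoms at the ends of a diameter and one further component on each side of the diameter.

**Proposition 4** (Construction). *If $\Lambda\subset(0,1/4]$, every convex body $K\subset\mathbb R^2$ is an $r$-region.*

**Proof:** After rescaling $\nu$ we may assume that $r=0$ on $[0,3/4]$. Then $W(s)=1-r(1-s)$ is concave and increases from $0$ to $1$ on $[0,1/4]$.

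We may also assume that the segment from $0$ to $e_1$ is a diameter of $K$. Then $K$ lies in the strip $0\le x_1\le1$ and meets its boundary only at $0$ and $e_1$. Let $H=\max_{x\in K}x_2$. For $0\le y\le H$ write the chord of $K$ at height $y$ as

$$[\,l(y),\,1-k(y)\,]\times\{y\}.$$

The functions $l$ and $k$ are convex and continuous, vanish at $0$, and are positive for $y>0$. So their right derivatives $a$ and $b$ are positive and nondecreasing on $(0,H)$. The function $\tau=l+k$ is strictly increasing and at most $1$. Define

$$M^+(\tau(y))=\frac{(a(y),\,1)}{a(y)+b(y)},\qquad 0<y<H,$$

and $M^+(t)=0$ for all other $t\in(0,1]$. Geometrically, $M^+(\tau(y))$ is the intersection of the lines through $0$ and $e_1$ that are parallel to the tangents of $K$ at the left and right end of the chord.

Let $p_2\ge0$, and put $\psi=\max\{p_1,0\}$ and $\varphi(t)=(p'M^+(t)-\psi)_+$. Then

$$\varphi(\tau(y))=\begin{cases}\dfrac{(p_2+p_1a(y))_+}{a(y)+b(y)}&\text{if }p_1\le0,\\[3mm] \dfrac{(p_2-p_1b(y))_+}{a(y)+b(y)}&\text{if }p_1\ge0.\end{cases}$$

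In both cases the numerator is nonincreasing and the denominator is nondecreasing. Hence $\varphi$ is nonincreasing on $(0,1]$.

The substitution $t=\tau(y)$ cancels the denominator. So $\int_0^1\varphi(t)\,dt$ equals $\max_y\,(p_2y+p_1l(y))$ in the first case and $\max_y\,(p_2y-p_1k(y))$ in the second. Points of the strip with $x_2\le0$ satisfy $p'x\le\psi$. Therefore, in both cases,

$$\psi+\int_0^1\varphi(t)\,dt=h_K(p).\tag{8}$$

Define $M^-$ in the same way from the lower part of $K$. Its values lie in the lower half of the strip. Let $S$ be uniform on $(0,1/4)$, and let $\mu$ be the mixture, with equal weights, of the distributions of

$$0,\qquad e_1,\qquad M^+(W(S)),\qquad M^-(W(S)).$$

The second coordinate of $M^+$ is nonincreasing and integrable, by the above with $p=e_2$. Since $W(s)\ge4s$, the vector $M^+(W(S))$ is integrable, and likewise $M^-(W(S))$. So $\mu$ has a finite first moment.

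For $p_2\ge0$, one of the first two components satisfies $p'x=\psi$, and only the third can exceed $\psi$. As $\varphi\circ W$ is nonincreasing,

$$Q_{p'X}(1-s)=\psi+\varphi(W(s))\quad\text{for almost all }s\in(0,1/4).$$

Together with (8) this gives

$$h_{\mathrm D_r(X)}(p)=\int_0^{1/4}\big[\psi+\varphi(W(s))\big]\,dW(s)=h_K(p).$$

The case $p_2\le0$ is symmetric. □

Triangles show only that levels in $(1/3,2/3)$ must be excluded. To reach $1/4$ we cut two opposite corners off a square. Let $K_\varepsilon$ be the hexagon with vertices

$$(0,1),\quad(1-2\varepsilon,1),\quad(1,1-\varepsilon),\quad(1,0),\quad(\varepsilon,0),\quad(0,2\varepsilon).$$

Its outer normals, in cyclic order, are

$$e_1,\quad v=(1,2),\quad e_2,\quad -e_1,\quad w=(-2,-1),\quad -e_2.$$

The reflection $\pi(x_1,x_2)=(-x_2,-x_1)$ maps $K_\varepsilon$ to a translate of itself and interchanges $v$ and $w$. Below, "by symmetry" refers to $\pi$.

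**Proposition 5** (Obstruction). *Let $\Lambda\subset(0,1/3]$ contain a level greater than $1/4$. Then $K_\varepsilon$ is not an $r$-region for all sufficiently small $\varepsilon>0$.*

**Proof:** Suppose that $K_\varepsilon=\mathrm D_r(X)$. By Proposition 1(i), for each $\gamma\in\Lambda$ the faces of $\mathrm{ZD}_\gamma(X)$ belonging to two consecutive normals of our list meet. Let $\ell_\gamma(p)$ be the length of the face with normal $p$. By Proposition 1(iii), the corresponding edge of $K_\varepsilon$ has length $\int\gamma\,\ell_\gamma(p)\,\nu(d\gamma)$.

Choose $\eta>0$ with $\nu([1/4+\eta,1/3])>0$. Then there is a level $\alpha\in\Lambda$, $\alpha\ge1/4+\eta$, with

$$\ell_\alpha(v)+\ell_\alpha(w)=O(\varepsilon).$$

Here and below the constants depend only on $r$. By (1) and (2), the horizontal and vertical widths of $\mathrm{ZD}_\alpha(X)$ are at least $2c$, where $c=1/(2\|\nu\|)$.

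In Steps 1 and 2 we work at the level $\alpha$. Put $a_\pm=\pm q(\pm e_1)$ and $b_\pm=\pm q(\pm e_2)$. Since $\alpha<1/2$, we have $a_-\le a_+$ and $b_-\le b_+$. Let $f_1,f_2,f_3,f_4$ be selectors of common points of the faces with normals $(e_1,v)$, $(e_2,-e_1)$, $(-e_1,w)$ and $(-e_2,e_1)$, respectively. The point selected by $f_1$ is within $O(\varepsilon)$ of the top face, and the point selected by $f_3$ is within $O(\varepsilon)$ of the bottom face. Hence (4) yields

$$\int\big[(x_2-b_+)_+(1-f_1)+(b_+-x_2)_+f_1\big]\,d\mu=O(\varepsilon),\tag{9}$$

$$\int\big[(b_--x_2)_+(1-f_3)+(x_2-b_-)_+f_3\big]\,d\mu=O(\varepsilon).\tag{10}$$

*Step 1: $a_-=a_+$ and $b_-=b_+$.* Assume that $a_-<a_+$. By Proposition 2(iii), almost every point with $x_2>b_+$ has $x_1\le a_-<a_+$, so $f_1=0$ there. Then (9) gives $h(e_2)=b_++O(\varepsilon)$. Likewise almost every point with $x_2<b_-$ has $x_1\ge a_+>a_-$, so $f_3=0$ there, and (10) gives $h(-e_2)=-b_-+O(\varepsilon)$. Thus $b_+-b_-\ge c$ for small $\varepsilon$. By symmetry, $b_-<b_+$ implies $a_+-a_-\ge c$.

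So if the claim fails, both differences are at least $c$. Then the four sets

$$\{x_1\ge a_+,\,x_2>b_-\},\quad\{x_1\le a_-,\,x_2\ge b_+\},\quad\{x_1\le a_-,\,x_2<b_+\},\quad\{x_1\ge a_+,\,x_2\le b_-\}$$

are disjoint. The second and fourth carry $f_2\mu$ and $f_4\mu$. By Proposition 2(i), (9) and (10), the first and third carry all but $O(\varepsilon)$ of $f_1\mu$ and $f_3\mu$. Hence $4\alpha-O(\varepsilon)\le1$, which is false for small $\varepsilon$.

*Step 2: the support of $\mu$.* Translate so that $a_\pm=b_\pm=0$. By Proposition 2(iii), $\mu$ is carried by $\{x_1x_2\le0\}$. Since $f_2=1$ on the first and $f_4=1$ on the second of the following sets,

$$\mu\{x_1<0\text{ or }x_2>0\}\le\alpha,\qquad\mu\{x_1>0\text{ or }x_2<0\}\le\alpha.\tag{11}$$

Therefore $\mu(\{0\})\ge1/3$, and $q(p)\ge0$ for all $p$.

Apply Proposition 2(iii) to the pairs $(e_1,v)$, $(v,e_2)$, $(-e_1,w)$ and $(w,-e_2)$, in both orders. It shows that almost every point with $x_1x_2<0$ satisfies $v'x=q(v)$ and $w'x=q(w)$. These equations have a single solution $z$. So the mass $\theta$ outside the coordinate axes is concentrated at $z$. If $\theta>0$, then $z_2-z_1=q(v)+q(w)\ge0$, hence $z_1<0<z_2$.

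Denote the masses of the open upper, lower, right and left half-axes by $\mu_N,\mu_S,\mu_E,\mu_W$. We claim that

$$\theta>0\quad\Longrightarrow\quad\mu_S\ge\mu_N+\theta\ \text{ or }\ \mu_E\ge\mu_W+\theta.\tag{12}$$

Indeed, if $\theta>0$, then $z\neq0$, so $q(v)$ or $q(w)$ is positive. By symmetry let $q(w)>0$. A selector of a common point of the faces with normals $w$ and $-e_2$ vanishes where $w'x\le0$ or $x_2>0$. It therefore lives on the left and lower half-axes, and $\alpha\le\mu_W+\mu_S$. On the other hand, $\mu_W+\mu_N+\theta\le\alpha$ by (11). This proves (12).

*Step 3: comparison of opposite edges.* For $s\ge0$ let $\phi(s)$ be the length of the interval of all values $\int x_1f\,d\mu$, where $0\le f\le1$ vanishes off the horizontal axis and $\int f\,d\mu\le s$. Put $\phi(s)=0$ for $s<0$. The function $\phi$ is nondecreasing, and it is constant for $s\ge\max\{\mu_E,\mu_W\}$. For every $\gamma\in\Lambda$,

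$$\gamma\,\ell_\gamma(-e_2)=\phi(\gamma-\mu_S),\qquad\gamma\,\ell_\gamma(e_2)\ge\phi(\gamma-\mu_N-\theta).$$

To see this, suppose first that $\mu_S\le\gamma$. Then $0$ is a threshold for $-e_2$ at level $\gamma$. The equality follows from Proposition 2(i), because the atom at the origin can take up any unused part of $\gamma-\mu_S$. If $\mu_S>\gamma$, the threshold line lies in the open lower halfplane and carries at most one point, so both sides vanish. The second relation holds with equality if $\mu_N+\theta\le\gamma$, by the first argument, and is trivial otherwise.

The top edge of $K_\varepsilon$ is shorter than its bottom edge. Hence there is $\gamma\in\Lambda$ with

$$\phi(\gamma-\mu_N-\theta)<\phi(\gamma-\mu_S).\tag{13}$$

In particular $\mu_N+\theta>\mu_S$. By symmetry, $\mu_W+\theta>\mu_E$. Now (12) forces $\theta=0$. So $\mu$ is carried by the axes, and $\mu_N>\mu_S$, $\mu_W>\mu_E$.

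Let $f$ be a selector, at the level $\gamma$, of a common point of the faces with normals $e_2$ and $-e_1$. If $f<1$ on a part of positive mass of the upper half-axis, then the threshold for $e_2$ is positive and $f$ vanishes off that half-axis. The same holds for the left half-axis. Both half-axes have positive mass, so either event implies the other, and together they give $f=0$. Hence $f=1$ on both, and

$$\gamma-\mu_N\ge\mu_W=\max\{\mu_E,\mu_W\}.$$

So $\phi(\gamma-\mu_N)$ is the maximum of $\phi$, which contradicts (13). □

**Theorem 2** (Planar bodies). *Every convex body in $\mathbb R^2$ is an $r$-region if and only if $r$ is affine on $[0,3/4]$ or on $[1/4,1]$.*

**Proof:** The condition means that $\Lambda\subset(0,1/4]$ or $\Lambda\subset[3/4,1)$. It is sufficient by Proposition 4 and reflection of $\nu$. Conversely, if a triangle is an $r$-region, Theorem 1 gives $\Lambda\subset(0,1/3]$, possibly after reflection. Proposition 5 then gives $\Lambda\subset(0,1/4]$. □

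## 5. Limits of weighted-mean regions

We now use the Hausdorff metric. When regions converge, some mass may escape to infinity. The next proof shows that such mass contributes only a zonoid, that is, a limit of Minkowski sums of segments. A member of $\mathcal P_d$ has no room for such a summand.

**Proposition 6** (Limits). *Let $P\in\mathcal P_d$ have $N$ vertices, let $I\subset(1/N,1-1/N)$ be compact, and let $k>0$. Then $P$ is not a limit of regions $K_n=\mathrm D_{r_n}(X_n)$ whose measures satisfy $\|\nu_n\|\le k$ and $\nu_n(I)\ge1/k$.*

**Proof:** Suppose that $K_n\to P$. The means $E[X_n]\in K_n$ are bounded. Passing to a subsequence and translating, we may assume $E[X_n]=0$. Put $m_n(p)=E[(p'X_n)_+]$, and let $L_n$ be the summand of $K_n$ with support function $\int_Ih_{G_\gamma(X_n)}\,\nu_n(d\gamma)$. By (1) and (2),

$$\frac{m_n}{Nk}\le h_{L_n}\le h_{K_n}\le k\,m_n.\tag{14}$$

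So $E\|X_n\|$ is bounded. Along a subsequence, $X_n$ converges in distribution to an integrable $X$, the measures $\nu_n|_I$ converge weakly to some $\nu\ne0$, and $m_n$ converges pointwise. Put

$$\zeta(p)=\lim_n m_n(p)-E[(p'X)_+].$$

For a continuous $\chi:\mathbb R^d\to[0,1]$ with compact support, $p\mapsto E[(1-\chi(X_n))(p'X_n)_+]$ is the support function of a zonoid. Letting $n\to\infty$ and then $\chi\uparrow1$ shows that $\zeta$ is the support function of a zonoid $Z$.

With $Q_n=Q_{p'X_n}$ we have

$$h_{G_\gamma(X_n)}(p)-m_n(p)=-\int_0^{1-\gamma}(Q_n)_+\,dt-\int_{1-\gamma}^1(-Q_n)_+\,dt.$$

For $\gamma\in I$ the integrands are bounded by $Nm_n(p)$, and $Q_n\to Q_{p'X}$ almost everywhere. Hence $h_{G_\gamma(X_n)}(p)\to\gamma\,h_{\mathrm{ZD}_\gamma(X)}(p)+\zeta(p)$, uniformly in $\gamma\in I$. Thus $L_n$ converges to a summand $L$ of $P$ with

$$h_L=\int_I\gamma\,h_{\mathrm{ZD}_\gamma(X)}\,\nu(d\gamma)+\nu(I)\,\zeta.$$

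By (14), $L$ is not a singleton, so it is a positive homothet of $P$. The set $\nu(I)Z$ is also a summand of $P$. It is not a positive homothet, because a zonoid and all its faces are centrally symmetric. So $Z$ is a singleton. By (1), $P$ is then an $r$-region for a function $r$ whose levels lie in $I$. This contradicts Theorem 1. □

**Theorem 3** (Typical bodies). *Let $d\ge3$. For every $r$, the $r$-regions are nowhere dense in the space of convex bodies in $\mathbb R^d$. The convex bodies that are $r$-regions for some $r\in\mathcal F_{wg}$ form a meagre set.*

**Proof:** For $k\ge3$ let $\mathcal W_k$ consist of all regions whose measure satisfies $\|\nu\|\le k$ and $\nu([1/k,1-1/k])\ge1/k$. By Proposition 6, the closure of $\mathcal W_k$ contains no member of $\mathcal P_d$ with more than $k$ vertices. These polytopes are dense, since one may approximate by a strictly convex body and take many generic points near its boundary. So $\mathcal W_k$ is nowhere dense. For each $r$, all $r$-regions belong to a single $\mathcal W_k$. □

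The last step is modelled on the classical proof that most convex bodies in dimension $d\geq 3$ are indecomposable (Schneider, 2014, Section 3.2).

In the plane, Theorem 2 says that zonoid regions of level $\alpha$ include all convex bodies iff $\min\{\alpha,1-\alpha\}\le1/4$. For approximation the critical level is different.

**Proposition 7** (Planar approximation). *For $\alpha\in(0,1)$, the zonoid regions of level $\alpha$ are dense among the planar convex bodies iff $\min\{\alpha,1-\alpha\}\le1/3$.*

**Proof:** Necessity follows from Proposition 6, applied to a triangle and $I=\{\alpha\}$. For sufficiency we may assume $\alpha\le1/3$. It is enough to represent a polygon $K$ without parallel edges.

The edge vectors of $K$ sum to zero, and every minimal positive dependence among them involves exactly three. Subtracting such dependences one after another writes $K$ as a Minkowski sum of triangles. Up to a positive homothety, therefore, $h_K=\sum_jc_jh_{T_j}$, where $c_j>0$, $\sum_jc_j=1$, and each triangle $T_j$ has the unit circle as its incircle.

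Put mass $\alpha c_j$ at each vertex of $T_j$, and the remaining mass $1-3\alpha$ at the origin. Let $p$ be a unit vector. Each $T_j$ has at least one vertex with $p'x\ge1$. It has at most one with $p'x>1$, because every side touches the unit circle. So $1$ is a threshold for $p$, and

$$h_{\mathrm{ZD}_\alpha(X)}(p)=1+\sum_jc_j\big(h_{T_j}(p)-1\big)=h_K(p).\qquad\square$$

We have not determined for which general $r$ the planar $r$-regions are dense. Finally, since Theorem 3 exhibits no particular body, here is an elementary one.

**Example 1.** *A circular cone $K\subset\mathbb R^3$ is not a WM region for any $r$.* Suppose that $K=\mathrm D_r(X)$. Every segment from the apex to the rim is a face of $K$. By Proposition 1(iii), some zonoid region of $X$ has a face that is a nondegenerate segment of the same direction. By Proposition 2(ii) and (2), there is then a line of this direction on which $\mu$ has positive mass not concentrated at one point. Such a line contains two atoms of $\mu$, or it has positive mass under the nonatomic part of $\mu$. There are only countably many lines of either kind, whereas the segments have uncountably many directions.

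A finite measure with a bounded, nonempty metronoid has a finite first moment. So the cone is also an explicit convex body that is not the metronoid of any finite measure.
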